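\documentclass[11pt]{article}
\usepackage[a4paper,hmargin=2.3cm,vmargin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cC}{\mathcal C}\newcommand{\cD}{\mathcal D}\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}\newcommand{\cH}{\mathcal H}\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}\newcommand{\cN}{\mathcal N}\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}\newcommand{\cT}{\mathcal T}\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\fE}{\mathfrak E}\newcommand{\fI}{\mathfrak I}
\newcommand{\fP}{\mathfrak P}\newcommand{\fW}{\mathfrak W}
\newcommand{\F}{\mathbb F}\newcommand{\E}{\mathbb E}\newcommand{\one}{\mathbf 1}
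\newcommand{\tr}{\operatorname{tr}}\newcommand{\conv}{\operatorname{conv}}
\newcommand{\id}{\mathrm{id}}\newcommand{\oC}{\overline C}

\title{Classical capacities of arbitrarily varying quantum channels\\
at nonvanishing error: optimality of the weak converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study classical message transmission over finite-dimensional arbitrarily varying quantum channels (AVQCs) when a fixed error $\lambda<1$ is tolerated. With unlimited entanglement every AVQC obeys a strong converse, and Boche, Jan\ss en and Kaltenstadler asked whether the same is true without assistance. We show that it is not, even for non-symmetrizable AVQCs with free common randomness. More precisely, the capacity function of any finite classical compound channel is approximated, uniformly in $\lambda$, by that of such an AVQC. Hence the factor $1/(1-\lambda)$ in the weak converse cannot be improved for any $\lambda$, and no entanglement rate that is fixed independently of the channel restores the strong converse. We also determine the strong converse rate of every AVQC, for codes that may use mixed codewords. It is the infimum of the regularized classical capacities over the convex hull of the generating set, and it can exceed the capacity by an arbitrary factor.
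\end{abstract}

\section{Introduction}

A strong converse says that tolerating a fixed error $\lambda<1$ does not increase the rate of communication. Compound channels need not have this property. If the channel is one of several and stays the same throughout the block, the sender can bet on which one it is, use a code adapted to that guess, and lose the bet with some probability \cite{ahlswede67}.

An arbitrarily varying channel seems to leave no room for such a bet. The jammer chooses a channel from a set $\fI$ for each use, and can therefore imitate every memoryless channel in the convex hull of $\fI$. For classical and classical-quantum channels, the minimax theorem provides a worst member of the closed convex hull, whose capacity equals the random code capacity of $\fI$. The strong converse for this one channel then applies to $\fI$. Boche, Jan\ss en and Kaltenstadler \cite{bjk} showed that this argument works for every arbitrarily varying quantum channel (AVQC) if entanglement is free. They left open whether the unassisted classical capacity of an AVQC obeys a strong converse, and asked how the capacities behave when entanglement is limited.

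One obstruction is already present classically. A symmetrizable channel has unassisted capacity zero, although its random code capacity may be positive. A little common randomness removes this obstruction. The substantial question is therefore whether a strong converse holds for non-symmetrizable AVQCs, or for random codes.

We answer this question in the negative, and show that AVQCs admit every bet that finite classical compound channels admit. Our results are the following.
\begin{itemize}
\item For each finite classical compound channel there is a non-symmetrizable AVQC, with the same number of states, whose $\lambda$-capacity is as close as we like to the capacity function of the compound channel for all $\lambda$ at once (Theorem \ref{thm:embedding}). This holds with and without common randomness, and for the average as well as the maximal error.
\item For random codes over a finite AVQC, Fano's inequality shows that error $\lambda$ raises the capacity by a factor of at most $1/(1-\lambda)$. For each $\epsilon>0$, a single AVQC attains the factor $1/(1-\lambda+\epsilon)$ for all $\lambda$. This remains so if entanglement is supplied at a rate fixed in advance (Corollary \ref{cor:tight}).
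\item For every AVQC, symmetrizable or not, the supremum of the rates achievable with error bounded away from one is $\inf_{\cN\in\conv(\fI)}C(\cN)$ (Theorem \ref{thm:limit}).
\end{itemize}
In particular, the capacity of an AVQC can be positive and yet an arbitrarily small fraction of the capacity of every channel in its convex hull.

The idea is to punish the jammer for varying the channel. We attach to each state $s$ a side channel $\cG_s$ which is almost useless however often it is used, but which carries a large amount of information together with any other $\cG_{s'}$. A state sequence is then no more harmful than its most frequent state, and the jammer is in effect reduced to choosing a member of a compound channel.

\subsection*{Related work}

The capacity function of finite classical compound channels was studied by Ahlswede \cite{ahlswede67} and by Ahlswede and Wolfowitz \cite{aw69}. The capacity of classical-quantum arbitrarily varying channels was found in \cite{ab07}, and the strong converse for their random code capacity is in \cite{bbjn}. Symmetrizability of general AVQCs was treated in \cite{abbn}, and capacities at nonzero error in \cite{bn14}. We use Ahlswede's robustification and elimination techniques \cite{ahlswede86,ahlswede78}, the compound codes of Mosonyi \cite{mosonyi}, and the observation from \cite{bn14} that a fixed error requires only a bounded amount of common randomness.

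For a known memoryless quantum channel, the strong converse was proved recently by Cheng and Tomamichel \cite{ct26}, and by a different method by Beigi and Tomamichel \cite{bt26}. Our examples show that this theorem does not extend to AVQCs. We use \cite{ct26} for the converse part of Theorem \ref{thm:limit} and also in the construction of the side channels.

The Holevo quantity is not additive \cite{hastings}, and the violation can be arbitrarily large \cite{clw26}. This does not suffice here, because we need upper bounds for all tensor powers of $\cG_s$. The property we require implies that the regularized classical capacity is not additive, a question recorded as open in \cite{lw26}, so we construct the side channels from scratch. Several ingredients are borrowed. Feeding a maximally entangled state into conjugate channels goes back to \cite{hw08}. Publicly randomized channels with a tensorizing purity bound appear in \cite{ss09}, and the passage from superadditivity to nonconvexity appears in \cite{sy08}. We also use weak monotonicity of the entropy \cite{lr73}, the uncertainty relation for mutually unbiased bases \cite{sanchez}, the covariant extension of a channel \cite{shor04}, and convex splitting \cite{adj}, which we analyse by interpolation as in \cite{cgb}.

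\section{Notation and conventions}

Hilbert spaces are finite-dimensional, logarithms are to base two, and $[n]:=\{1,\dots,n\}$. We write $\cS(\cH)$ for the states on $\cH$, $\cC(\cH,\cK)$ for the quantum channels from $\cH$ to $\cK$, and $\fP(S)$ for the probability distributions on a finite set $S$. The maximally mixed state on any space is denoted by $\pi$, the von Neumann entropy by $S(\cdot)$, and the relative entropy by $D(\cdot\|\cdot)$.

An ensemble $\fE$ is a finitely supported distribution on input states, and $\chi(\fE,\cN)$ is the Holevo quantity of its image under $\cN$. The classical capacity of a memoryless channel is
\[
 C(\cN)=\sup_{l}\ \frac1l\ \sup_{\fE}\ \chi(\fE,\cN^{\otimes l}).
\]
A classical channel $W$ has finite alphabets and is identified with the quantum channel that reads its input and writes its output in fixed bases. Its mutual information under the input distribution $P$ is $I(P,W)$.

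On a space of dimension $d$ we use the normalized trace $\tau:=d^{-1}\tr$ and the \emph{normalized} norms $\|x\|_\alpha:=\tau(|x|^\alpha)^{1/\alpha}$. For a state $\omega$ and $\alpha>1$ we put $\hat\omega:=d\,\omega$, $\alpha':=\alpha/(\alpha-1)$, and
\[
 \Delta(\omega):=\log d-S(\omega),\qquad \Delta_\alpha(\omega):=\alpha'\log\|\hat\omega\|_\alpha .
\]
These are the relative entropy and the R\'enyi divergence of $\omega$ from $\pi$. Both are unitarily invariant and additive on product states. Moreover $\Delta$ is convex, $\Delta\le\Delta_\alpha$, and $\Delta_\alpha$ is nondecreasing in $\alpha$. For a channel $\cM$ we define
\[
 \Delta^\infty(\cM):=\sup_n\ \frac1n\ \max_\rho\ \Delta(\cM^{\otimes n}(\rho)).
\]

\section{Basic definitions and main results}

Let $\fI=\{\cN_s\}_{s\in S}\subset\cC(\cH_A,\cH_B)$. The AVQC generated by $\fI$ consists of the channels $\cN_{s^n}:=\cN_{s_1}\otimes\dots\otimes\cN_{s_n}$ with $s^n\in S^n$. It is called finite if $S$ is finite. In that case we write $\cN_p:=\sum_sp(s)\cN_s$ for $p\in\fP(S)$.

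\subsection{Codes, capacities and general bounds}

\begin{definition}
An \emph{unassisted $(n,M)$-code} consists of states $\rho_m\in\cS(\cH_A^{\otimes n})$ and operators $D_m\ge0$ on $\cH_B^{\otimes n}$, $m\in[M]$, with $\sum_mD_m\le\one$. Its error probabilities are
\[
 e(m,s^n):=1-\tr\big(D_m\cN_{s^n}(\rho_m)\big).
\]
A code \emph{with entanglement rate $R_e$} consists of a pure state $\Psi$ on $\cK_A\otimes\cK_B$ with $\dim\cK_A=\dim\cK_B=L\le2^{nR_e}$, encodings $\cE_m\in\cC(\cK_A,\cH_A^{\otimes n})$, and decoding operators $D_m$ on $\cH_B^{\otimes n}\otimes\cK_B$. Here $e(m,s^n):=1-\tr(D_m(\cN_{s^n}\circ\cE_m\otimes\id)(\Psi))$.

A \emph{random code} is a finitely supported distribution on codes, and its $e(m,s^n)$ is the expected error probability. In all cases, the \emph{maximal error} is $\sup_{s^n}\max_me(m,s^n)$ and the \emph{average error} is $\sup_{s^n}\frac1M\sum_me(m,s^n)$.
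\end{definition}

\begin{definition}
Let $\lambda\in[0,1)$. A rate $R$ is \emph{$\lambda$-achievable} if there is a sequence of codes with $\liminf\frac1n\log M\ge R$ whose errors have limit superior at most $\lambda$. The supremum of these rates is denoted by
\begin{itemize}
\item $C(\fI,\lambda)$ for unassisted codes and maximal error,
\item $\oC(\fI,\lambda)$ for unassisted codes and average error,
\item $\oC_{R_e}(\fI,\lambda)$ for random codes with entanglement rate $R_e$ and average error.
\end{itemize}
One of these capacities obeys a \emph{strong converse} if it does not depend on $\lambda$.
\end{definition}

The usual capacities are the values at $\lambda=0$, and $\oC_0$ is the capacity with common randomness alone. Clearly $C\le\oC\le\oC_0\le\oC_{R_e}$. Codewords may be mixed and decoders need not be projective, so both parties may randomize locally. A finite AVQC with $\oC(\fI,0)>0$ is not symmetrizable \cite{abbn}.

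Our first result identifies the strong converse rate. Put
\[
 C^\dagger(\fI):=\inf_{\cN\in\conv(\fI)}C(\cN).
\]

\begin{theorem}\label{thm:limit}
For every nonempty set $\fI\subset\cC(\cH_A,\cH_B)$,
\[
 \sup_{\lambda<1}C(\fI,\lambda)\ =\ \sup_{\lambda<1}\oC(\fI,\lambda)\ =\ \sup_{\lambda<1}\oC_0(\fI,\lambda)\ =\ C^\dagger(\fI).
\]
Hence each of these three capacities obeys a strong converse if and only if its value at $\lambda=0$ is $C^\dagger(\fI)$.
\end{theorem}

\begin{remark}
For a finite set of classical or classical-quantum channels, $\oC(\fI,0)$ is zero in the symmetrizable case. Otherwise it is a max-min of Holevo quantities \cite{ab07}, which equals $C^\dagger(\fI)$ by the minimax theorem. So for these channels $\oC$ violates the strong converse exactly when $\fI$ is symmetrizable and $C^\dagger(\fI)>0$. For classical channels this is implicit in the list decoding theorems of \cite{bnp,hughes}. We make no claim about the maximal error capacity of classical codes without local randomization.
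\end{remark}

The weak converse limits how fast the capacity can grow with $\lambda$.

\begin{proposition}\label{prop:fano}
For every finite AVQC and every $\lambda\in[0,1)$, we have $\oC_0(\fI,\lambda)\le\oC_0(\fI,0)/(1-\lambda)$.
\end{proposition}

\subsection{Failure of the strong converse}

Let $\fW=\{W_1,\dots,W_k\}$, $k\ge2$, be classical channels with input alphabet $\cX$ and a common output alphabet. For $T\subset[k]$ let $C_T:=\max_P\min_{s\in T}I(P,W_s)$, with $C_\emptyset:=\infty$. The \emph{capacity function} of the compound channel $\fW$ is
\begin{equation}\label{eq:g}
 g_{\fW}(\lambda):=\max_\mu\ \min_{T:\,\mu(T)>0}C_T\qquad(0\le\lambda<1),
\end{equation}
where $\mu$ runs over the distributions on subsets of $[k]$ with $\mu\{T:s\notin T\}\le\lambda$ for all $s$. It describes the best bet on a subset of the states. Up to conventions at its finitely many jumps, it is the average error capacity of $\fW$ at error $\lambda$ \cite{aw69}. We will only use the formula \eqref{eq:g}. The following theorem is the main result of this paper.

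\begin{theorem}\label{thm:embedding}
For every such $\fW$ and every $\delta>0$ there is an AVQC $\fI=\{\cN_1,\dots,\cN_k\}$ with $C(\fI,0)>0$ such that
\[
 g_{\fW}(\lambda)\ \le\ C(\fI,\lambda)\ \le\ \oC_{R_e}(\fI,\lambda)\ \le\ g_{\fW}(\lambda)+\delta+2R_e
\]
for all $\lambda\in[0,1)$ and all $R_e\ge0$.
\end{theorem}

\begin{corollary}[Optimality of the weak converse]\label{cor:tight}
For every $\epsilon>0$ and every $R_e\in[0,\infty)$ there is a finite AVQC $\fI$ with $C(\fI,0)>0$ and
\[
 C(\fI,\lambda)\ \ge\ \frac{\oC_{R_e}(\fI,0)}{1-\lambda+\epsilon}\qquad\text{for all }\lambda\in[0,1).
\]
In particular, each of $C$, $\oC$, $\oC_0$ and $\oC_{R_e}$ exceeds its value at zero whenever $\lambda>\epsilon$, and every $\cN\in\conv(\fI)$ has $C(\cN)\ge\oC_{R_e}(\fI,0)/\epsilon$.
\end{corollary}

The AVQC in Corollary \ref{cor:tight} depends on $R_e$. The corollary is consistent with the strong converse of \cite{bjk}, which bounds all rates by the capacity with unlimited entanglement.

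\section{Proofs}

\subsection{General bounds}

We rely on two known results.

\begin{proposition}[\cite{mosonyi}, Theorem IV.18]\label{prop:mosonyi}
Consider any set of classical-quantum channels with a common finite input alphabet and a common output space, and fix an input distribution. Every rate below the infimum of the Holevo quantities is achieved by codes whose average error decreases exponentially in the blocklength, uniformly over the set.
\end{proposition}

For $\alpha>1$ let $\chi_\alpha(\cN):=\sup_{\fE}\inf_{\sigma}\widetilde D_\alpha(\omega_{XB}\|\omega_X\otimes\sigma)$. Here $\omega_{XB}$ is the classical-quantum state of the ensemble label and the channel output, and $\widetilde D_\alpha$ is the sandwiched R\'enyi divergence. Let $C_\alpha(\cN):=\lim_n\frac1n\chi_\alpha(\cN^{\otimes n})$.

\begin{theorem}[\cite{ct26}, Theorems 4 and 5]\label{thm:ct}
For every channel $\cN$ we have $\lim_{\alpha\downarrow1}C_\alpha(\cN)=C(\cN)$. For $R>C(\cN)$, the largest average success probability of an unassisted code for $\cN^{\otimes n}$ with at least $2^{nR}$ messages decreases exponentially in $n$.
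\end{theorem}

The next lemma is Ahlswede's robustification \cite{ahlswede86}, applied to a subset of the types.

\begin{lemma}\label{lem:robust}
Let $\fI$ be finite, $\cP\subset\fP(S)$ nonempty, and $\fE$ an ensemble on $\cH_A^{\otimes l}$. Let
\[
 0\le R<\frac1l\inf_{p\in\cP}\chi(\fE,\cN_p^{\otimes l}).
\]
There is $c>0$ such that for all large $n$ some random code without entanglement has $M=\lceil2^{nR}\rceil$ and $e(m,s^n)\le2^{-nc}$ for every $m$ and every $s^n$ whose type lies in $\cP$.
\end{lemma}

\begin{proof}
Apply Proposition \ref{prop:mosonyi} to $\lfloor n/l\rfloor$ blocks of length $l$, at a rate slightly above $R$, and ignore the remaining uses. The resulting code has exponentially small average error for all $\cN_p^{\otimes n}$, $p\in\cP$. At most $(n+1)^{|S|}$ types of length $n$ lie in $\cP$. Sum the error probabilities over these types, and keep the $M$ messages with the smallest sums. For large $n$ these are at most half of the messages, so each has exponentially small error for each of these types.

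Now let both parties permute the $n$ uses by the same uniformly random permutation. If $s^n$ has type $p$, the new $e(m,s^n)$ is the average of the old error probability over the type class of $p$. This class has probability at least $(n+1)^{-|S|}$ under $p^{\otimes n}$. The average is therefore at most $(n+1)^{|S|}$ times the error probability of $m$ under $\cN_p^{\otimes n}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fano}]
Take a random $(n,M)$-code with average error $\lambda'$. Let $\fE$ be the distribution of the codeword sent when the message is uniform. Each $\cN_p^{\otimes n}$ is a mixture of the $\cN_{s^n}$. Concavity of $\chi$ in the ensemble, Holevo's bound and Fano's inequality give $\chi(\fE,\cN_p^{\otimes n})\ge(1-\lambda')\log M-1$ for all $p$. Lemma \ref{lem:robust} with $\cP=\fP(S)$ yields $n\,\oC_0(\fI,0)\ge(1-\lambda')\log M-1$, and the claim follows as $n\to\infty$.
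\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
For $\cN\in\conv(\fI)$, the channel $\cN^{\otimes n}$ is a mixture of the $\cN_{s^n}$. Applying Theorem \ref{thm:ct} to each realization of a random code gives $\oC_0(\fI,\lambda)\le C(\cN)$ for all $\lambda<1$. It remains to show that each $R\in(0,C^\dagger(\fI))$ is at most $C(\fI,\lambda)$ for some $\lambda<1$.

Suppose first that $\fI$ is finite. For each $p$ there are $l$ and $\fE$ with $\chi(\fE,\cN_p^{\otimes l})>lR$. By continuity and compactness, $\fP(S)$ is covered by finitely many sets $\cP_1,\dots,\cP_r$ to which Lemma \ref{lem:robust} applies, with a common constant $c$. Fix an integer $u$ with $uc>R+\log|S|$, and draw $u$ independent realizations of each of the $r$ random codes.

For a given pair $(m,s^n)$, the probability that all $ru$ codes have error above $\frac12$ is at most $(2\cdot2^{-nc})^u$, by Markov's inequality. There are $M|S|^n$ pairs. So for large $n$ there is a list of $ru$ unassisted codes such that each pair has error at most $\frac12$ under one of them. Let $\rho_m$ be the average of the $ru$ codewords for $m$, and $D_m$ the average of the $ru$ decoding operators. This unassisted code satisfies
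\[
 \tr\big(D_m\cN_{s^n}(\rho_m)\big)\ge\frac1{2(ru)^2}\qquad\text{for all }m,\ s^n,
\]
and the right-hand side does not depend on $n$.

For general $\fI$ we use the polytope approximation of \cite{abbn,bjk}. Let $\cD_\gamma(x):=(1-\gamma)x+\gamma\tr(x)\pi$ act on the output. The set $\{\cD_\gamma\circ\cN:\cN\in\overline{\conv(\fI)}\}$ is compact and convex, and it lies in the relative interior of $\cC(\cH_A,\cH_B)$. Cover it by finitely many sufficiently small cubes of channels, and let $\fI'$ be the set of their vertices. Then $\conv(\fI')$ contains this set, and each member of $\conv(\fI')$ is within diamond distance $4\gamma$ of $\conv(\fI)$. The classical capacity is uniformly continuous in the diamond norm \cite{ls09}, so $C^\dagger(\fI')>R$ for small $\gamma$. Each $\cD_\gamma^{\otimes n}\circ\cN_{s^n}$ is a mixture of channels of the finite AVQC $\fI'$. A code for $\fI'$ thus gives a code for $\fI$ with no larger error, if the receiver first applies $\cD_\gamma^{\otimes n}$.
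\end{proof}

\subsection{Compound channels inside arbitrarily varying channels}

The following proposition provides the side channels described in the introduction. It is proved in Section \ref{sec:side}.

\begin{proposition}\label{prop:side}
For all $k\ge2$ and $\delta,\Gamma>0$ there are channels $\cG_1,\dots,\cG_k$ with a common input space $\cH$, a number $\alpha\in(1,2]$, and one ensemble $\fE$ on $\cH\otimes\cH$ such that
\begin{enumerate}
\item $\Delta_\alpha(\cG_s^{\otimes n}(\rho))\le n\delta$ for all $s$, all $n$ and all input states $\rho$, and
\item $\chi(\fE,\cG_s\otimes\cG_{s'})\ge\Gamma$ for all $s<s'$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:embedding}]
Take the channels of Proposition \ref{prop:side} with $\delta/2$ in place of $\delta$ and with $\Gamma\ge4\log|\cX|$. Regard their output spaces as mutually orthogonal summands of one space. Let $W_0$ be a binary symmetric channel with capacity in $(0,\delta/2]$, and put
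\[
 \cN_s:=W_0\otimes W_s\otimes\cG_s\qquad(s\in[k]).
\]
The jammer has no influence on the first factor, so $C(\fI,0)>0$.

\emph{Achievability.} Leave $W_0$ unused for the moment. For $p\in\fP([k])$ let $s_p$ be the first state of maximal probability. On two uses, send independent letters with distribution $P$ through the second factors and, independently, the ensemble $\fE$ through the third factors. The pair of channel states can be read from the output and is independent of the input. So the Holevo quantity per use for $\cN_p^{\otimes2}$ is
\[
 \sum_sp(s)I(P,W_s)+\frac12\sum_{s,s'}p(s)p(s')\,\chi(\fE,\cG_s\otimes\cG_{s'}).
\]
We have $2\sum_{s<s'}p(s)p(s')=1-\sum_sp(s)^2\ge1-p(s_p)$. The last display is therefore at least
\begin{equation}\label{eq:majority}
 p(s_p)\,I(P,W_{s_p})+(1-p(s_p))\log|\cX|\ \ge\ I(P,W_{s_p}).
\end{equation}

Let $0\le R<g_{\fW}(\lambda)$, and let $\mu$ be optimal in \eqref{eq:g}. For nonempty $T$ with $\mu(T)>0$, choose $P$ attaining $C_T$. By \eqref{eq:majority}, Lemma \ref{lem:robust} applies at rate $R$ to $\cP_T:=\{p:s_p\in T\}$. Draw $T$ according to $\mu$ and use the corresponding random code, or any code of the same size if $T=\emptyset$. If $s^n$ has type $p$, this random code satisfies
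\[
 e(m,s^n)\le\mu\{T:s_p\notin T\}+o(1)\le\lambda+o(1),
\]
uniformly in $m$ and $s^n$.

We eliminate the common randomness as in \cite{ahlswede78}. Draw $n^2$ independent realizations. For fixed $(m,s^n)$, Hoeffding's inequality shows that their mean error exceeds its expectation by $n^{-1/4}$ with probability at most $e^{-2n^{3/2}}$. There are only $Mk^n$ pairs, so for large $n$ some list of $n^2$ codes has mean error at most $\lambda+o(1)$ for all pairs. The sender picks a code from the list uniformly at random and uses it. In the same block she sends its index through $W_0^{\otimes n}$, with maximal error $o(1)$. This is an unassisted code, and hence $C(\fI,\lambda)\ge g_{\fW}(\lambda)$.

\emph{Converse.} We use only the constant state sequences. Let $R$ be $\lambda$-achievable by random codes with entanglement rate $R_e$, and fix $\eta>0$. For large $n$ we have $\log M\ge n(R-\eta)$. Write $W_s':=W_0\otimes W_s$, and for an input distribution $P$ of these channels put
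\[
 T(P):=\{s:I(P,W_s')\ge R_0\},\qquad R_0:=R-\delta/2-2R_e-3\eta .
\]
If $P_{\cX}$ is the marginal of $P$ on $\cX$, then $I(P,W'_s)\le I(P_{\cX},W_s)+\delta/2$. Hence
\begin{equation}\label{eq:CT}
 C_{T(P)}\ge R_0-\delta/2 .
\end{equation}

Fix a realization of the random code. When message $m$ is sent, the classical factors read a word $x$, whose distribution does not depend on the channel state. Fix $s$, and let $\omega$ be the joint state of the output $B$ of $\cG_s^{\otimes n}$ and of $\cK_B$, given $m$ and $x$. We have $\omega\le L\,\omega_B\otimes\one$. Since $t\mapsto t^{\alpha-1}$ is operator monotone, $\tr\omega^\alpha\le L^{\alpha-1}\tr\omega_B^\alpha$. Consequently
\[
 \Delta_\alpha(\omega)\le\Delta_\alpha(\omega_B)+2\log L\le n\beta,\qquad\beta:=\delta/2+2R_e .
\]
Let $D_{m,y}$ be the compression of $D_m$ to the classical output word $y$ and to $B\otimes\cK_B$. As $0\le D_{m,y}\le\one$, H\"older's inequality gives
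\begin{equation}\label{eq:holder}
 \tr(D_{m,y}\,\omega)\le\|\hat\omega\|_\alpha\,\|D_{m,y}\|_{\alpha'}\le\big(2^{n\beta}\,\tau(D_{m,y})\big)^{1/\alpha'} .
\end{equation}

Suppose that $x$ has type $P$ with $s\notin T(P)$, and let $Q$ be the output distribution of $W_s'$ under $P$. Given $x$, the variable $\log\big(W_s'^{\,n}(y|x)/Q^n(y)\big)$ has mean $nI(P,W'_s)<nR_0$. Its variance is at most $cn$, where $c$ depends only on the alphabets, because $t\log^2t$ is bounded on $[0,1]$. By Chebyshev's inequality, $W_s'^{\,n}(y|x)\le2^{n(R_0+\eta)}Q^n(y)$ except with probability $c/(n\eta^2)$. By \eqref{eq:holder} and Jensen's inequality, the success probability given $m$ and $x$ is at most
\[
 \frac{c}{n\eta^2}+\big(2^{n(\beta+R_0+\eta)}a_m\big)^{1/\alpha'},\qquad a_m:=\sum_yQ^n(y)\,\tau(D_{m,y}).
\]
Since $\sum_ma_m\le1$, the average of the second term over $m$ is at most $2^{-n\eta/\alpha'}$.

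Let $\mu_n$ be the distribution of $T(P)$, where $P$ is the type of $x$ under a random realization and a uniform message. It does not depend on $s$. There are only polynomially many types. So the average success probability for the constant sequence $s$ is at most $\mu_n\{T:s\in T\}+o(1)$. Any limit point $\mu$ of $(\mu_n)$ therefore satisfies $\mu\{T:s\notin T\}\le\lambda$ for all $s$. It is supported on sets of the form $T(P)$, and \eqref{eq:CT} gives $g_{\fW}(\lambda)\ge R-\delta-2R_e-3\eta$. Letting $\eta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tight}]
Let $\cX=[k]\times\{0,1\}^a$. On input $(i,x)$, let $W_s$ output $x$ if $i=s$, and an erasure symbol otherwise. Under any input distribution, some value of $i$ has probability at most $1/k$. Hence $g_{\fW}(0)=C_{[k]}\le a/k+1$. The uniform distribution on $T\times\{0,1\}^a$ gives $C_T\ge a/|T|$. Taking $T$ uniform among the sets of size $\lceil k(1-\lambda)\rceil$, we get from Theorem \ref{thm:embedding} with $\delta=1$ an AVQC with
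\[
 \oC_{R_e}(\fI,0)\le\frac ak+2+2R_e,\qquad C(\fI,\lambda)\ge\frac{a/k}{1-\lambda+1/k}.
\]
Choose $k\ge\max\{2,2/\epsilon\}$, and then $a$ so large that $k(2+2R_e)/a\le\epsilon/4$. The claimed inequality follows from $(1-\lambda+1/k)(1+\epsilon/4)\le1-\lambda+\epsilon$. The last assertion follows from Theorem \ref{thm:limit} by letting $\lambda\to1$.
\end{proof}

\subsection{Construction of the side channels}\label{sec:side}

We first construct channels for which every pair is strictly superadditive. Afterwards we remove almost all of their individual capacities.

\begin{lemma}\label{lem:seed}
For each $k\ge2$ there are channels $\cM_1,\dots,\cM_k$ with a common input space, and one state $\sigma$ of two inputs, such that
\[
 \Delta\big((\cM_s\otimes\cM_{s'})(\sigma)\big)\ \ge\ \Delta^\infty(\cM_s)+\Delta^\infty(\cM_{s'})+1\qquad\text{for all }s<s'.
\]
\end{lemma}

The channels will restrict their input to a random algebra of Weyl operators. Let $q$ be an odd prime. The phase space of $(\mathbb C^q)^{\otimes\nu}$ is $\F_q^{2\nu}$, with the symplectic form $[(x,z),(x',z')]:=x\cdot z'-z\cdot x'$. The Weyl operators
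\[
 w(x,z)|a\rangle:=e^{2\pi i\,z\cdot a/q}\,|a+x\rangle\qquad(a\in\F_q^\nu)
\]
form an orthonormal basis with respect to $\tau$. For a subspace $U$, we write $U^\perp$ for its symplectic complement and call $U\cap U^\perp$ its radical. The channel
\[
 \cT_U(\rho):=q^{-\nu}\sum_{u\in U}\tr(w(u)^*\rho)\,w(u)
\]
is the trace-preserving conditional expectation onto the algebra spanned by the $w(u)$, $u\in U$. The phase space of several registers is the orthogonal sum of their phase spaces, and $\cT_{U\oplus U'}=\cT_U\otimes\cT_{U'}$ for subspaces in different registers. For a fixed state $\rho$ put
\[
 f(U):=\Delta(\cT_U(\rho)),\qquad h(U):=\tfrac12\log|U|-f(U),\qquad \Sigma(U):=\sum_{u\in U}|\tr(\rho\,w(u))|^2 .
\]

\begin{lemma}\label{lem:weyl}
For all subspaces $U,U'$ the following statements hold.
\begin{enumerate}
\item $f$ is monotone under inclusion, and $f(U)+f(U')\le f(U+U')+f(U\cap U')$.
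\item $f(U)\le\log\Sigma(U)$, and $\Sigma(U)\le\big(|U|\cdot|U\cap U^\perp|\big)^{1/2}$.
\item If $\rho$ is pure, then $h(U)+h(U')\ge h(U\cap U'^\perp)+h(U'\cap U^\perp)$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{app:weyl}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:seed}]
\emph{Step 1: parameters.} Put
\[
 e_s:=9\,(3^{k-s}-1),\qquad J:=e_1,\qquad j_s:=J-e_s,\qquad b:=J+4 .
\]
Then $0\le j_s\le J$, and $e_s-3e_{s'}\ge18$ for $s<s'$. Let $K$ be the least power of two exceeding $b(q+1)$. Since $K\le2b(q+1)$, we can choose the prime $q$ so large that
\begin{equation}\label{eq:q}
 \log q\ge2b+1,\qquad\big(1+2^b(q-1)^{-2}\big)^K<2 .
\end{equation}

\emph{Step 2: an alternating form.} Let $\cY$ be a vector space over $\F_2$ with $K$ elements, and order it arbitrarily. For each of the $q+1$ one-dimensional subspaces $\ell\subset\F_q^2$, called lines, fix a linear functional $\xi_\ell$ with kernel $\ell$. Choose pairwise distinct nonzero elements $\gamma(t,\ell)\in\cY$, one for each $t\in[b]$ and each line $\ell$. Let
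\[
 V:=\bigoplus_{y\in\cY}V_y,\qquad V_y:=(\F_q^2)^b,\qquad V_A:=\bigoplus_{y\in A}V_y\quad(A\subset\cY).
\]
Thus $V_y$ consists of $b$ planes, and $v_t$ denotes the component of $v\in V_y$ in plane $t$. Given nonzero scalars $\kappa_{y,t}\in\F_q$, define an alternating form on $V$ by prescribing, for $v\in V_y$ and $v'\in V_{y'}$ with $y\le y'$,
\begin{equation}\label{eq:form}
 [v,v']:=\begin{cases}
 \sum_{t=1}^b\kappa_{y,t}\det(v_t,v'_t)&\text{if }y'=y,\\[2pt]
 \xi_\ell(v_t)\,\xi_\ell(v'_t)&\text{if }y'=y+\gamma(t,\ell),\\[2pt]
 0&\text{otherwise.}
 \end{cases}
\end{equation}
Each $V_y$ is an orthogonal sum of $b$ nondegenerate planes. We claim that the scalars can be chosen such that
\begin{equation}\label{eq:rad}
 \text{the radical of }V_A\text{ has dimension at most }4|A|\text{ for every }A\subset\cY .
\end{equation}

Choose them independently and uniformly. Fix $A$, and build up the Gram matrix of $V_A$ by adding its $b|A|$ planes one at a time. Call a step bad if the rank does not increase. Alternating matrices have even rank, so the dimension of the radical is at most twice the number of bad steps. If the block matrix $\left(\begin{smallmatrix}G&G_1\\G_2&G_3\end{smallmatrix}\right)$ has the same rank as $G$, then $G_2=YG$ for some $Y$, and $G_1=GX$, $G_3=G_2X$ for some $X$. So $G_3=YG_1$ is determined by the other three blocks. Given the earlier scalars, at most one value of the new scalar therefore makes a step bad. The probability of $2|A|$ or more bad steps is thus at most $2^{b|A|}(q-1)^{-2|A|}$. By \eqref{eq:q}, the sum of these bounds over all nonempty $A$ is less than one. This proves \eqref{eq:rad}.

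Fix such scalars. Let $G$ be the Gram matrix of $V$ and $\nu:=\dim V$. The map $v\mapsto(v,\frac12Gv)$ embeds $V$ into $\F_q^{2\nu}$ and preserves the form, so we regard $V$ as a subspace of this phase space. We write $\overline{(x,z)}:=(x,-z)$. This map reverses the sign of the form, and $w(\bar u)$ is the complex conjugate of $w(u)$.

\emph{Step 3: the channels.} The input consists of three registers $(\mathbb C^q)^{\otimes\nu}$. The channel draws the following data $\theta$ independently and uniformly: an element $y\in\cY$, and for each $x\in\cY$ two $J$-tuples $(z_{x,1},\dots,z_{x,J})$ and $(z'_{x,1},\dots,z'_{x,J})$, each consisting of linearly independent vectors of $V_x$. For $0\le j\le J$ let
\[
 F_j(\theta):=V_y\ \oplus\ \mathrm{span}\{\bar z_{x,i}:x\in\cY,\ i\le j\}\ \oplus\ \mathrm{span}\{\bar z'_{x,i}:x\in\cY,\ i\le j\},
\]
where the three summands belong to the three registers. Define
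\[
 \cM_s(\rho):=\E_\theta\big[\,|\theta\rangle\langle\theta|\otimes\cT_{F_{j_s}(\theta)}(\rho)\,\big].
\]
Fix $n$ and a pure state $\rho$ of all $3n$ registers. For independent $\theta_1,\dots,\theta_n$ put
\[
 F_j:=\bigoplus_{i=1}^nF_j(\theta_i),\qquad\varphi(j):=\E f(F_j).
\]
Since $\theta$ is uniform, $\Delta(\cM_s^{\otimes n}(\rho))=\varphi(j_s)$. We bound $\varphi$ at its two endpoints and show that it is convex.

\emph{Step 4: the endpoint $j=0$.} Let $y_i$ be the element of $\cY$ drawn in use $i$. Draw additional independent uniform lines $\ell_{i,t}$ for $i\in[n]$, $t\in[b]$. For $0\le t\le b$ define, in the first registers,
\[
 U_t:=\bigoplus_{i=1}^n\big\{v\in V_{y_i}:\ v_1\in\ell_{i,1},\dots,v_t\in\ell_{i,t}\big\}.
\]
Then $U_0=F_0$. Fix $t\in[b]$. Let $U'_{t-1}$ and $U'_t$ be defined in the same way and with the same lines, but with $y_i':=y_i+\gamma(t,\ell_{i,t})$ in place of $y_i$. By \eqref{eq:form}, the pairing of $V_{y_i}$ with $V_{y_i'}$ is $\pm\xi_{\ell_{i,t}}(v_t)\,\xi_{\ell_{i,t}}(v'_t)$. Plane $t$ is unrestricted in $U_{t-1}$ and in $U'_{t-1}$. Therefore
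\[
 U_{t-1}\cap(U'_{t-1})^\perp=U_t,\qquad U'_{t-1}\cap U_{t-1}^\perp=U'_t .
\]
Given the lines, the $y_i'$ are again independent and uniform. So the primed spaces have the same distributions as the unprimed ones, and Lemma \ref{lem:weyl}.3 gives $\E h(U_{t-1})\ge\E h(U_t)$. It follows that $\E h(U_0)\ge\E h(U_b)$. Since $|U_0|=q^{2nb}$ and $|U_b|=q^{nb}$, this reads
\[
 \varphi(0)\le\tfrac12nb\log q+\E f(U_b).
\]

Given the $y_i$, the space $U_b$ consists of one independent random line in each of $nb$ mutually orthogonal nondegenerate planes. A vector whose nonzero components lie exactly in a set $A$ of these planes belongs to $U_b$ with probability $(q+1)^{-|A|}$. By Lemma \ref{lem:weyl}.2, the span of the planes in $A$ has $\Sigma\le q^{|A|}$. Summing over $A$ gives $\E\Sigma(U_b)\le2^{nb}$. By Lemma \ref{lem:weyl}.2 and Jensen's inequality, $\E f(U_b)\le nb$, and so
\begin{equation}\label{eq:phi0}
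 \varphi(0)\le n\big(\tfrac b2\log q+b\big).
\end{equation}

\emph{Step 5: the endpoint $j=J$.} The second and third registers of the $n$ uses contain $2nK$ linearly independent blocks of the form $\overline{V_x}$. The space $F_J$ is the direct sum of $F_0$ and of independent uniform $J$-dimensional subspaces, one in each block. A nonzero vector of a block lies in its random subspace with probability at most $q^{J-2b}=q^{-b-4}$.

For a set $A$ of blocks let $V[A]$ be their sum. The space $F_0$ is nondegenerate, and different registers are orthogonal. So \eqref{eq:rad} and Lemma \ref{lem:weyl}.2 give $\Sigma(F_0\oplus V[A])\le q^{nb+(b+2)|A|}$. Condition on $F_0$, and group the vectors according to the set $A$ of blocks in which they are nonzero. This yields
\[
 \E\Sigma(F_J)\ \le\ \sum_Aq^{-(b+4)|A|}\,q^{nb+(b+2)|A|}\ =\ q^{nb}(1+q^{-2})^{2nK}\ \le\ q^{nb}\,4^n,
\]
where the last step uses \eqref{eq:q}. Hence
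\begin{equation}\label{eq:phiJ}
 \varphi(J)\le n\,(b\log q+2).
\end{equation}

\emph{Step 6: convexity.} For $0<j<J$, let $F_j'$ be obtained from $F_j$ by replacing the $j$-th vector of every tuple by the $(j+1)$-th. Then $F'_j$ has the same distribution as $F_j$. By linear independence, $F_j+F_j'=F_{j+1}$ and $F_j\cap F_j'=F_{j-1}$. Lemma \ref{lem:weyl}.1 gives $2\varphi(j)\le\varphi(j-1)+\varphi(j+1)$. Thus
\[
 \varphi(j_s)\le\frac{e_s}J\,\varphi(0)+\Big(1-\frac{e_s}J\Big)\varphi(J).
\]
Insert \eqref{eq:phi0} and \eqref{eq:phiJ}, and use $b\ge J\ge2$. Since $\Delta$ is convex, pure inputs suffice in the definition of $\Delta^\infty$. We obtain
\begin{equation}\label{eq:single}
 \Delta^\infty(\cM_s)\le\big(b-\tfrac12e_s\big)\log q+b .
\end{equation}

\emph{Step 7: two different channels.} Define the state $\sigma$ of two inputs as follows. The first register of use $1$ and the second register of use $2$ are in the standard maximally entangled state. So are the first and third registers of use $2$. The remaining two registers are in any fixed state. Each entangled pair is fixed by all operators $w(v)\otimes w(\bar v)$.

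Let $y_1,y_2$ be the elements of $\cY$ drawn in the two uses, and let $z,z'$ be the tuples drawn in use $2$. The space $F_{j_s}(\theta_1)\oplus F_{j_{s'}}(\theta_2)$ contains the vectors $(z_{y_1,i},\bar z_{y_1,i})$ on the first pair and $(z'_{y_2,i},\bar z'_{y_2,i})$ on the second pair, for all $i\le j_{s'}$. They span a space $U_*$ of dimension $2j_{s'}$, whose Weyl operators form a group and have expectation one in $\sigma$. So $\cT_{U_*}(\sigma)$ is proportional to a projection of normalized trace $1/|U_*|$, and $\Delta(\cT_{U_*}(\sigma))=\log|U_*|$. By the monotonicity in Lemma \ref{lem:weyl}.1,
\[
 \Delta\big((\cM_s\otimes\cM_{s'})(\sigma)\big)\ge2j_{s'}\log q=2\,(b-4-e_{s'})\log q .
\]
For $s<s'$, by \eqref{eq:single} and \eqref{eq:q}, this exceeds $\Delta^\infty(\cM_s)+\Delta^\infty(\cM_{s'})$ by at least
\[
 \Big(\frac{e_s-3e_{s'}}2-8\Big)\log q-2b\ \ge\ \log q-2b\ \ge\ 1 . \qedhere
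\]
\end{proof}

For any channel $\cM$, fix a finite family of unitaries $u_z$ on its output space such that the average of $u_z\omega u_z^*$ is $\pi$ for every state $\omega$. The generalized Pauli operators will do. The \emph{covariant extension} $\cM^+$ has an additional classical input $z$. It applies $\cM$ and then conjugates with $u_z$. Every output of $(\cM^+)^{\otimes n}$ is a mixture of unitary conjugates of outputs of $\cM^{\otimes n}$.

\begin{lemma}\label{lem:renyi}
For every channel $\cM$ and every $\eta>0$ there is $\alpha\in(1,2]$ such that $\Delta_\alpha(\cM^{\otimes n}(\rho))\le n(\Delta^\infty(\cM)+\eta)$ for all $n$ and $\rho$.
\end{lemma}

\begin{proof}
A Holevo quantity is at most the largest value of $\Delta$ on the output states. Hence $C(\cM^+)\le\Delta^\infty(\cM)$. Now send $\rho$ together with a uniform word $z^n$ through $(\cM^+)^{\otimes n}$. The channel which undoes the unitaries and discards $z^n$ maps $\omega_{XB}$ to $\cM^{\otimes n}(\rho)$, and it maps $\omega_X\otimes\sigma'$ to $\pi$ for every state $\sigma'$. By data processing, $\Delta_\alpha(\cM^{\otimes n}(\rho))\le\chi_\alpha((\cM^+)^{\otimes n})$. Applied to the tensor powers of $\rho$, this gives $\Delta_\alpha(\cM^{\otimes n}(\rho))\le nC_\alpha(\cM^+)$. The claim follows from Theorem \ref{thm:ct}.
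\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:side}]
Take $\cM_s$ and $\sigma$ from Lemma \ref{lem:seed}, and write $c_s:=\Delta^\infty(\cM_s)$. Choose one $\alpha$ for which Lemma \ref{lem:renyi} holds with $\eta=\frac18$ for all $s$. The channel
\[
 \Theta_N(\omega):=\frac1N\sum_{i=1}^N\pi^{\otimes(i-1)}\otimes\omega\otimes\pi^{\otimes(N-i)}
\]
hides its input at a random position among maximally mixed systems. For an integer $r$ to be chosen below, put
\[
 N_s:=\big\lceil2^{r(c_s+1/4)}\big\rceil,\qquad\widetilde\cM_s:=\Theta_{N_s}\circ\cM_s^{\otimes r}.
\]

Fix $s$ and write $N=N_s$. On the rescaled operators $\hat\omega$, the channel $\Theta_N$ acts as $x\mapsto\frac1N\sum_i\iota_i(x)$, where $\iota_i(x)$ is $x$ in position $i$ and $\one$ elsewhere. Write this map as $\Lambda_0+\Lambda_1$ with
\[
 \Lambda_0(x):=\tau(x)\one,\qquad\Lambda_1(x):=\frac1N\sum_{i=1}^N\iota_i\big(x-\tau(x)\one\big).
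\]
The summands of $\Lambda_1(x)$ are orthogonal, so $\Lambda_1^{\otimes t}$ has norm at most $N^{-t/2}$ with respect to $\|\cdot\|_2$. It is also a signed sum of $2^t$ completely positive $\tau$-preserving maps, so it has norm at most $2^t$ with respect to $\|\cdot\|_1$. By the Riesz--Thorin theorem for Schatten norms, it has norm at most $(2N^{-1/\alpha'})^t$ with respect to $\|\cdot\|_\alpha$.

Let $\omega$ be an output of $(\cM_s^{\otimes r})^{\otimes n}$. Its marginal $\omega_A$ on a set $A\subset[n]$ of blocks is an output of $\cM_s^{\otimes r|A|}$. Hence $\|\hat\omega_A\|_\alpha\le2^{r|A|(c_s+1/8)/\alpha'}$. Expanding the tensor power, we find
\[
 \big\|(\Lambda_0+\Lambda_1)^{\otimes n}(\hat\omega)\big\|_\alpha\ \le\ \sum_{A\subset[n]}\big\|\Lambda_1^{\otimes|A|}(\hat\omega_A)\big\|_\alpha\ \le\ \big(1+2^{1-r/(8\alpha')}\big)^n .
\]
For all sufficiently large $r$ we therefore have
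\begin{equation}\label{eq:small}
 \Delta_\alpha(\widetilde\cM_s^{\otimes n}(\rho))\le n\delta\qquad\text{for all }s,\ n,\ \rho .
\end{equation}

Next let $s<s'$. The state $(\widetilde\cM_s\otimes\widetilde\cM_{s'})(\sigma^{\otimes r})$ is a mixture of $N_sN_{s'}$ states. By Lemma \ref{lem:seed}, each of them has $\Delta\ge r(c_s+c_{s'}+1)$. Mixing raises the entropy by at most $\log(N_sN_{s'})\le r(c_s+c_{s'}+\frac12)+2$. Hence
\begin{equation}\label{eq:large}
 \Delta\big((\widetilde\cM_s\otimes\widetilde\cM_{s'})(\sigma^{\otimes r})\big)\ge r/2-2 .
\end{equation}

Choose $r$ so large that \eqref{eq:small} holds and $r/2-2\ge\Gamma$. Let $\cG_s$ have the input of $\widetilde\cM_s$ and a classical input $(z_1,\dots,z_k)$, and let it act as $\widetilde\cM_s^+$ with the letter $z_s$. These channels have a common input space. The first assertion follows from \eqref{eq:small}, because $\|\cdot\|_\alpha$ is convex and unitarily invariant. Let $\fE$ consist of $\sigma^{\otimes r}$ together with independent uniform classical inputs on both uses. Under $\cG_s\otimes\cG_{s'}$, its average output is maximally mixed, and each output is a unitary conjugate of the state in \eqref{eq:large}. So its Holevo quantity equals the left-hand side of \eqref{eq:large}, which proves the second assertion.
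\end{proof}

\section{Conclusion}

Without entanglement, the strong converse rate of an AVQC is the infimum of the classical capacities over its convex hull. The capacity can be smaller by any factor, also for non-symmetrizable channels and with free common randomness. The capacity functions of AVQCs approximate those of all finite classical compound channels, and the weak converse is the best general bound on their growth. The strong converse of \cite{bjk} thus depends on an entanglement supply that may be adapted to the channel.

Our examples have very large dimensions, and we have not tried to reduce them. Two further questions remain. The first is whether the analogue of \eqref{eq:g}, with subsets of the convex hull in place of subsets of $[k]$, gives $\oC_0(\fI,\lambda)$ for every AVQC at its continuity points. The second is how much entanglement a given AVQC needs before its strong converse sets in.

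\appendix
\section{Entropy inequalities for algebras of Weyl operators}\label{app:weyl}

The statements of Lemma \ref{lem:weyl} are forms of strong subadditivity, of the purity bound, and of weak monotonicity. We include the derivation.

\begin{proof}[Proof of Lemma \ref{lem:weyl}]
By definition, $\cT_U\cT_{U'}=\cT_{U\cap U'}$. Suppose $U'\subset U$. Functions of $\cT_{U'}(\rho)$ lie in the range of $\cT_{U'}$, so they have the same expectation in $\cT_U(\rho)$ as in $\cT_{U'}(\rho)$. Hence
\[
 f(U)-f(U')=D\big(\cT_U(\rho)\,\|\,\cT_{U'}(\rho)\big)\ge0 .
\]
For arbitrary $U,U'$, data processing under $\cT_U$ gives
\[
 D\big(\cT_U(\rho)\,\|\,\cT_{U\cap U'}(\rho)\big)\le D\big(\cT_{U+U'}(\rho)\,\|\,\cT_{U'}(\rho)\big).
\]
This proves the first statement.

Choose a symplectic basis adapted to $U$. Every symplectic map is implemented on the Weyl operators, up to phases, by a unitary \cite{gross}. So we may assume that the Hilbert space is $\cH_1\otimes\cH_2\otimes\cH_3$, with dimensions $d_1,d_2,d_3$, and that the following holds. The algebra of $U$ is generated by all operators on $\cH_1$ and the diagonal operators on $\cH_2$. The algebra of $U^\perp$ is generated by the diagonal operators on $\cH_2$ and all operators on $\cH_3$. Then $|U|=d_1^2d_2$, $|U^\perp|=d_2d_3^2$ and $|U\cap U^\perp|=d_2$. If $\rho'$ is obtained from $\rho$ by dephasing $\cH_2$, then $\cT_U(\rho)=\rho'_{12}\otimes\pi$ and $\cT_{U^\perp}(\rho)=\pi\otimes\rho'_{23}$.

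Orthonormality of the Weyl operators gives $\log\Sigma(U)=\Delta_2(\cT_U(\rho))\ge f(U)$. Moreover $\Sigma(U)=d_1d_2\tr\big((\rho'_{12})^2\big)\le d_1d_2$. This is the second statement.

If $\rho$ is pure, then its conditional states on $\cH_1\otimes\cH_3$, given a basis vector of $\cH_2$, are pure. Hence $S(\rho'_{12})=S(\rho'_{23})$, and
\[
 h(U)=S(\rho'_{12})-\tfrac12\log d_2=h(U^\perp).
\]
Apply the first statement to $U$ and $U'^\perp$, and use $|U|\,|U'^\perp|=|U+U'^\perp|\,|U\cap U'^\perp|$. We obtain
\[
 h(U)+h(U')=h(U)+h(U'^\perp)\ge h(U\cap U'^\perp)+h(U+U'^\perp)=h(U\cap U'^\perp)+h(U^\perp\cap U'). \qedhere
\]
\end{proof}

\end{document}
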